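# Sharp distribution-free rates for bootstrap approximation to the null distributions of local spatial statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local spatial statistic depends on the value at a reference location and on $k$ of the other $n-1$ observations. For an arbitrary statistic of this kind, the bootstrap is guaranteed to work only when $k=o(\sqrt n)$. We determine its worst-case error, up to constant factors, in two broad classes of statistics, with global normalizing constants held fixed during resampling. The first class consists of the monotone statistics and includes Getis and Ord's $G_i$, Moran's $I_i$ and Geary's $c_i$ with arbitrary weights. Over this class and all data sets, the largest Kolmogorov distance between the bootstrap and permutation distributions has order $\min\{1,k\sqrt{\log k}/n\}$. The second class consists of the statistics that cross each level at most $V$ times in each argument, for a fixed $V\ge2$, and includes all convex statistics. There the order is $\min\{1,k^{5/4}/n\}$. For i.i.d. data from an arbitrary population and statistics with nonrandom constants, the bootstrap is consistent throughout these classes if and only if $k=o(n/\sqrt{\log n})$ and $k=o(n^{4/5})$, respectively. For monotone statistics we also bound small bootstrap $p$-values from below.

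**MSC:** Primary 62G09; secondary 62G20, 60G09

**Keywords:** Local spatial statistic; Bootstrap; Permutation test; Convergence rate; Finite de Finetti theorem

## 1 Introduction

Getis and Ord's $G_i$ [9], local Moran's $I_i$ and Geary's $c_i$ [2], and the heteroscedasticity statistic LOSH [17] are standard tools for locating spatial patterns. Their significance is commonly assessed by resampling. The permutation method fills a neighborhood by drawing from the data without replacement, and the bootstrap draws with replacement.

Yan et al. [23] found by simulation that both methods approximate the null distributions well. Mei, Xu and Chen [16] proved strong consistency of the bootstrap for $G_i$, $I_i$ and $c_i$ under conditions that include binary weights and a continuous population with finite variance. They treated each statistic through its own limit distribution and left two questions open. Is there a common framework that covers other local statistics, such as LOSH? At what rate does the approximation converge?

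Both questions lead to the classical comparison of $k$ draws with and without replacement from $n$ items. The total variation distance is $1-\prod_{j<k}(1-j/n)$, which has order $\min\{1,k^2/n\}$ [8]. This gives the condition $k^2=o(n)$ under which the $k$-out-of-$n$ bootstrap inherits the general validity of subsampling [4, 18]. If the items take only $q$ distinct values, Stam [22] bounded the relative entropy by

$$\frac{(q-1)k(k-1)}{2(n-1)(n-k+1)};\tag{1}$$

see also [6, 13]. Related bounds hold for product test functions [5] and for noisy observations [11]. The closest earlier result is a lemma in a recent preprint on the Erdős matching conjecture [24]. It shows that the two schemes give asymptotically equal probabilities to increasing events when the sampling fraction is small enough, with an error estimate involving $(k/n)^{2/5}\log n$.

The objective of this paper is to answer both questions, without assumptions on the population, for the bootstrap that holds global normalizing constants fixed. The answer depends on how the statistic responds when one observation is varied. In the following summary, orders are truncated at one and consistency refers to i.i.d. data. The first row is classical, and the other two are proved here with matching lower bounds.

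| Class of statistics | Worst distance between bootstrap and permutation | Consistent throughout the class if and only if |
|---|---|---|
| Arbitrary | $k^2/n$ | $k=o(n^{1/2})$ |
| At most $V$ crossings, $V\ge2$ fixed | $k^{5/4}/n$ | $k=o(n^{4/5})$ |
| Monotone | $k\sqrt{\log k}/n$ | $k=o(n/\sqrt{\log n})$ |

Several ingredients come from earlier work. Comparison of a monotone quantity with a nearby dominating measure is used in [10, 24]. We choose the dominating measure anew at each draw by isotonic regression, whose distribution theory is given in [1, 20, 21]. For the crossing class we combine a self-bounding martingale argument with the thresholding of Haar coefficients familiar from [7].

Section 2 states the results and Sect. 3 proves them. Section 4 applies them to local significance tests, and Sect. 5 contains final remarks.

## 2 Main results

Let $X_1,\dots,X_n$ be the observations and let $[n]=\{1,\dots,n\}$. A local statistic is a measurable function $T(y_0;y_1,\dots,y_k)$, evaluated at the reference value and at the values of $k$ other locations. We write it as

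$$T=h\bigl(y_0;\,u_1(y_0,y_1),\dots,u_k(y_0,y_k)\bigr),\tag{2}$$

where the scores $u_j$ are arbitrary measurable real functions.

**Definition 1** The statistic $T$ is *monotone*, written $T\in\mathcal M$, if it has a representation (2) with $h$ nondecreasing in each of its last $k$ arguments. It has *at most $V$ crossings*, written $T\in\mathcal C_V$, if it has a representation (2) such that, for every $t$, the indicator of $\{h\ge t\}$ changes value at most $V$ times as any one of these arguments increases with the others fixed.

With the global mean $\bar X$ and variance held fixed, $G_i$, $I_i$ and $c_i$ are proportional to

$$\sum_j\frac{w_j(y_j-\bar X)}{n\bar X-y_0},\qquad \sum_jw_j(y_0-\bar X)(y_j-\bar X),\qquad \sum_jw_j(y_0-y_j)^2 .$$

They are therefore monotone for all real weights $w_j$. So are local medians, quantiles and extremes.

Every statistic that is convex in each argument belongs to $\mathcal C_2$. An example is the numerator $\sum_jw_j|y_j-\bar y_j|^a$ of LOSH, where $w_j\ge0$, $a\ge1$ and $\bar y_j$ is a local mean. Here $k$ also counts the locations entering the local means. Polynomials of degree at most $d$ in each argument belong to $\mathcal C_{2d}$, as do ratios of such polynomials with positive denominators.

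Let $J_0,J_1,\dots$ be drawn uniformly from $[n]$ without replacement and $J_0^*,J_1^*,\dots$ with replacement, independently of the data. Given the data, let $H^\pi$ and $H^*$ be the distribution functions of

$$T(X_{J_0};X_{J_1},\dots,X_{J_k})\quad\text{and}\quad T(X_{J_0^*};X_{J_1^*},\dots,X_{J_k^*}).$$

For exchangeable data, $H^\pi$ is the exact null distribution given the unordered observations. We measure errors by the Kolmogorov distance $K(H_1,H_2)=\sup_t|H_1(t)-H_2(t)|$.

**Remark 1** Permutation leaves the global mean and variance unchanged, and we also keep them fixed in the bootstrap. In [16] they are recomputed in every replicate, so our theorems do not formally contain those of [16]. Without moment conditions, the bootstrap for the global mean can itself be inconsistent [3].

The two classes have counterparts for events $A\subseteq[n]^k$. We write $A\in\mathcal M$ if the $k$ coordinates can be given total orders, possibly different ones, in which $\mathbb I_A$ is nondecreasing. We write $A\in\mathcal C_V$ if they can be given total orders in which $\mathbb I_A$ changes value at most $V$ times along every coordinate line. Put

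$$P^\pi(A)=P\bigl((J_1,\dots,J_k)\in A\bigr),\qquad P^*(A)=P\bigl((J_1^*,\dots,J_k^*)\in A\bigr),$$

where the reference draw is omitted, so that $k=n$ is allowed. For $\mathcal C=\mathcal M$ or $\mathcal C_V$, define

$$\Delta_{\mathcal C}(n,k)=\max_{A\in\mathcal C}|P^*(A)-P^\pi(A)|,\qquad \rho_{\mathcal M}=\frac{k\sqrt{\log k}}n,\qquad \rho_{\mathcal C_V}=\frac{k^{5/4}}n .$$

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem 1** *For all $2\le k\le n$ and $V\ge2$,*

$$c\min\Bigl\{1,\frac{k\sqrt{\log k}}n\Bigr\}\le\Delta_{\mathcal M}(n,k)\le\frac{7k\sqrt{\log k}}n,\tag{3}$$

$$c\min\Bigl\{1,\frac{k^{5/4}}n\Bigr\}\le\Delta_{\mathcal C_V}(n,k)\le\frac{CVk^{5/4}}n.\tag{4}$$

**Theorem 2** *Let $\mathcal C$ be $\mathcal M$ or $\mathcal C_V$ with $V\ge2$. Let $2\le k<n$ and $\varepsilon=\Delta_{\mathcal C}(n-1,k)+k/n$.*

(i) *For every data set and every $T\in\mathcal C$, which may depend on the data, $K(H^*,H^\pi)\le\varepsilon$.*

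(ii) *Let the data be i.i.d. from any distribution $F$. Let $T\in\mathcal C$ be a nonrandom function, and let $H$ be the distribution function of $T(X_1;X_2,\dots,X_{k+1})$. Then, for $t>0$,*

$$P\bigl(K(H^*,H)>\varepsilon+t\bigr)\le3\exp\bigl(-\lfloor n/(k+1)\rfloor t^2\bigr).\tag{5}$$

*Moreover,*

$$\sup_F\ \sup_{T\in\mathcal C}\ E\,K(H^*,H)\asymp\min\Bigl\{1,\sqrt{k/n}+\rho_{\mathcal C}\Bigr\}.\tag{6}$$

*The implied constants depend at most on $V$, and the lower bound holds with $F$ uniform on $(0,1)$.*

As in [16], weak and strong consistency mean that $K(H^*,H)\to0$ in probability and almost surely, respectively. Equations (5) and (6) and the Borel–Cantelli lemma give the following result.

**Corollary 1** *In the setting of Theorem 2(ii), let $k$ and $T$ vary with $n$.*

(i) *Weak consistency holds for every $F$ and every sequence in $\mathcal M$ if and only if $k=o(n/\sqrt{\log n})$. Strong consistency holds if $k=o(n/\log n)$.*

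(ii) *For fixed $V\ge2$, weak consistency holds for every $F$ and every sequence in $\mathcal C_V$ if and only if $k=o(n^{4/5})$. The same condition is necessary and sufficient for strong consistency.*

For monotone events there are also explicit bounds suited to small probabilities. Let $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.

**Theorem 3** *Let $1\le k\le n$ and $A\in\mathcal M$. Then*

$$\mathrm{kl}\bigl(P^\pi(A),P^*(A)\bigr)\le D_{n,k}:=\frac{k(k-1)}{2(n-1)(n-k+1)}\sum_{i=2}^n\frac1i .\tag{7}$$

*If $k\le n/3$, then also*

$$P^*(A)\ge(n+1)^{-9k/n}\,P^\pi(A)^{1+6k/n}.\tag{8}$$

**Remark 2** Inequality (7) is Stam's bound (1) with $q$ replaced by the $n$th harmonic number. On monotone events, $n$ distinct values thus cost no more than about $\log n$ values do on arbitrary events.

Theorem 1 also gives a finite de Finetti theorem. Let $X_1,\dots,X_n$ be exchangeable with empirical distribution $F_n$. Conditioning on $F_n$ shows that the law of $(X_1,\dots,X_k)$ and the i.i.d. mixture $EF_n^{\otimes k}$ differ by at most $7k\sqrt{\log k}/n$ on increasing Borel sets. On convex Borel sets they differ by at most $Ck^{5/4}/n$.

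## 3 Proofs of the main results

### 3.1 Preliminaries and lemmas

Write $\delta=k/n$. For functions on $[n]$, densities, the inner product $\langle\cdot,\cdot\rangle$, the norm $\|\cdot\|$ and the standard deviation $\mathrm{sd}$ refer to the uniform distribution. For $0\le j<k$, the conditional density of $J_{j+1}$ given $J_1,\dots,J_j$ is

$$g_j(i)=\frac n{n-j}\,\mathbb I_{\{i\notin\{J_1,\dots,J_j\}\}} .$$

Put $e_j=g_j-1$. Its entries are exchangeable, sum to zero and have variance $v_j=j/(n-j)$. Hence the average $R_\ell$ of $\ell$ specified entries satisfies

$$ER_\ell^2=\frac{v_j(n-\ell)}{\ell(n-1)}\le\frac{v_j}\ell .\tag{9}$$

For $\xi\in\mathbb R^n$, the isotonic regression $\tilde\xi$ is the vector of slopes of the greatest convex minorant of the partial sums of $\xi$. If $\xi$ is a density, then so is $\tilde\xi$, and its distribution function lies below that of $\xi$. Variables with these two densities can therefore be coupled so that the one with density $\tilde\xi$ is never smaller.

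We use Hoeffding's comparison [12, Theorem 4]: the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

**Lemma 1** ([1, 21]) *Let $\xi$ be exchangeable and let $\sigma$ be an independent uniform permutation of $[n]$. Replace each $\xi_i$ by the average of $\xi$ over the cycle of $\sigma$ containing $i$. The resulting multiset has the same law as $\{\tilde\xi_1,\dots,\tilde\xi_n\}$.*

*Proof* Suppose first that distinct subsets have distinct averages, and condition on the set of values. Cut an ordering at the vertices of its convex minorant and read each piece as a cycle. This is a bijection from orderings to permutations. Indeed, each cycle has exactly one rotation whose partial sums lie above their chord, and the pieces must appear in increasing order of their averages. In general, add a small multiple of an independent standard normal vector and let the multiple tend to zero. □

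**Lemma 2** *Let $\mu_0$ be a probability measure on a finite set and $\mu=\mu_0^{\otimes k}$. Let $Z=(Z_1,\dots,Z_k)$ be adapted to a filtration $(\mathcal F_j)$, and let $q_j$ be the conditional $\mu_0$-density of $Z_{j+1}$ given $\mathcal F_j$. Put*

$$\Lambda=\prod_{j<k}q_j(Z_{j+1}),\qquad D=\sum_{j<k}E\int(q_j-1)^2\,d\mu_0 .$$

*Then $E[f(Z)/\Lambda]\le E_\mu f$ for every $f\ge0$. For every real function $f$ and every event $A$,*

$$Ef(Z)\le D+\log E_\mu e^f,\qquad \mathrm{kl}\bigl(P(Z\in A),\mu(A)\bigr)\le D.\tag{10}$$

*Proof* The first claim follows by integrating out $Z_k,\dots,Z_1$ in turn. Since $q\log q\le q(q-1)$, we have $E\log\Lambda\le D$. Jensen's inequality gives

$$Ef(Z)-E\log\Lambda\le\log E\bigl[e^{f(Z)}/\Lambda\bigr]\le\log E_\mu e^f .$$

For the last claim, take $f=\lambda\mathbb I_A$ and optimize over $\lambda$. □

**Lemma 3** *Let $j<k\le n/2$. Fix a total order on $[n]$, and let $\mathrm{TV}$ denote total variation along it. There are nonnegative functions $a_j,b_j$ of $J_1,\dots,J_j$ such that, simultaneously for all $\varphi:[n]\to\mathbb R$,*

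$$|\langle e_j,\varphi\rangle|\le a_j\,\mathrm{sd}(\varphi)+b_j\,\mathrm{TV}(\varphi),$$

*and*

$$Ea_j^2\le Ck^{3/2}/n^2,\qquad Eb_j\le Ck^{1/4}/n .$$

*Proof* Identify the labels, in their order, with consecutive cells of length $1/n$ in $[0,1]$. For a dyadic interval $Q$ of length $2^{-\ell}$, let $\psi_Q$ be its Haar function, normalized in $L^2$. Let $V_Q$ be the variation of $\varphi$ in the interior of $Q$. Then

$$|\langle\varphi,\psi_Q\rangle|\le2^{-\ell/2}V_Q,\qquad\sum_{|Q|=2^{-\ell}}V_Q\le\mathrm{TV}(\varphi).\tag{11}$$

Choose integers $\ell_0\le\ell_1$ with $\sqrt k\le2^{\ell_0}<2\sqrt k$ and $k\le2^{\ell_1}<2k$. Put $\theta_Q=\langle e_j,\psi_Q\rangle$, and let $\varphi_Q$ be the average of $\varphi$ on $Q$. Since $e_j$ has integral zero,

$$\langle e_j,\varphi\rangle=\sum_{\ell<\ell_1}\ \sum_{|Q|=2^{-\ell}}\theta_Q\langle\varphi,\psi_Q\rangle+\sum_{|Q|=2^{-\ell_1}}\int_Qe_j(\varphi-\varphi_Q).\tag{12}$$

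We have $\theta_Q=-(n-j)^{-1}\sum_{r\le j}\bar\psi_Q(J_r)$, where $\bar\psi_Q(i)$ is the average of $\psi_Q$ on cell $i$. For $\ell<\ell_1$, the summands have mean zero, variance at most one and absolute value at most $\sqrt k$. Rosenthal's inequality [19] states that independent centered variables satisfy

$$E\Bigl(\sum_r Y_r\Bigr)^8\le C\Bigl\{\Bigl(\sum_r EY_r^2\Bigr)^4+\sum_r EY_r^8\Bigr\}.$$

Together with Hoeffding's comparison, this gives $E\theta_Q^8\le C\tau^8$, where $\tau=\sqrt k/n$.

Set $t_\ell=0$ for $\ell<\ell_0$ and $t_\ell=\tau2^{(\ell-\ell_0)/4}$ otherwise. Let $a_j^2$ be the sum of $\theta_Q^2$ over those terms of the first sum in (12) for which $|\theta_Q|>t_\ell$. By the Cauchy–Schwarz and Bessel inequalities, these terms contribute at most $a_j\,\mathrm{sd}(\varphi)$ in absolute value. Also,

$$Ea_j^2\le C\tau^22^{\ell_0}+C\sum_{\ell\ge\ell_0}2^\ell\frac{\tau^8}{t_\ell^6}\le C\tau^22^{\ell_0}\le\frac{Ck^{3/2}}{n^2}.$$

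By (11), the other terms of the first sum contribute at most

$$\mathrm{TV}(\varphi)\sum_{\ell\ge\ell_0}t_\ell2^{-\ell/2}\le C\,\mathrm{TV}(\varphi)\,k^{1/4}/n .$$

For $|Q|=2^{-\ell_1}$, put $N_Q=\sum_{r\le j}n\,|Q\cap\text{cell }J_r|$. The function $\varphi-\varphi_Q$ has integral zero on $Q$ and is bounded there by $V_Q$. Hence the last sum in (12) is at most $\mathrm{TV}(\varphi)\max_QN_Q/(n-j)$ in absolute value. The summands of $N_Q$ lie in $[0,1]$ and have mean $|Q|\le1/k$, so Hoeffding's comparison gives $Ee^{N_Q}\le e^{e-1}$. Consequently,

$$E\max_QN_Q\le\Bigl(\sum_QEN_Q^4\Bigr)^{1/4}\le Ck^{1/4}.$$

Taking $b_j=Ck^{1/4}/n+\max_QN_Q/(n-j)$ completes the proof. □

The next two lemmas serve both lower bounds.

**Lemma 4** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $\delta\le1/8$, let $1\le m\le k/4$ be an integer, and let $n\hat p\sim\mathrm{Bin}(n,p)$ with $p=m/k$. Then $B(q)=E(\mathrm{Bin}(k,q)-m)_+$ satisfies*

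$$EB(\hat p)-B(p)\ge c_0\delta\sqrt m .$$

*Proof* Differentiation gives $B''(q)=k(k-1)P(\mathrm{Bin}(k-2,q)=m-1)\ge0$. Stirling's formula and the inequality $\mathrm{kl}(x,q)\le(x-q)^2/\{q(1-q)\}$ give

$$P(\mathrm{Bin}(N,q)=i)\ge\frac c{\sqrt{i+1}}\exp\Bigl\{-\frac{(i-Nq)^2}{Nq(1-q)}\Bigr\}.$$

Take $N=k-2$, $i=m-1$ and $|q-p|\le a:=\sqrt m/(2k)$. Then $|i-Nq|\le1+\sqrt m/2$ and $Nq(1-q)\ge5m/32$. Hence $B''(q)\ge ck^2/\sqrt m$ on this interval. With $Y=\hat p-p$, convexity yields

$$EB(\hat p)-B(p)\ge\frac{ck^2}{\sqrt m}\,E\min\{Y^2,a^2\}.$$

Let $v=EY^2=p(1-p)/n$, so that $EY^4\le3v^2+v/n^2$. Since $\min\{y,a^2\}\ge y-y^2/(4a^2)$,

$$E\min\{Y^2,a^2\}\ge v\bigl(1-3\delta-\delta^2/m\bigr)\ge v/2\ge\frac{3m}{8kn}.$$

The result follows. □

**Lemma 5** *Let $X_1,\dots,X_n$ be i.i.d. from a distribution $\mu_0$ on at most $L+1$ points. Let $\mu=\mu_0^{\otimes k}$, and let $\nu$ be the unconditional law of $(X_{J_1^*},\dots,X_{J_k^*})$. Suppose that $0<\eta:=\delta\sqrt L\le c_0/4$ and that a function $S$ satisfies*

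$$E_\mu e^{|S|/2}\le2e,\qquad E_\nu S-E_\mu S\ge c_0\eta .$$

*There is an absolute constant $M\ge1$ such that $S^M=\max\{-M,\min\{S,M\}\}$ satisfies*

$$E_\nu S^M-E_\mu S^M\ge c_0\eta/4 .$$

*Proof* Given the first $j$ labels and their values, the next value has $\mu_0$-density

$$q_j(x)=1+\frac1n\sum_{i\in\{J_1^*,\dots,J_j^*\}}\Bigl(\frac{\mathbb I_{\{X_i=x\}}}{\mu_0(x)}-1\Bigr),$$

where the sum is over distinct labels. Given the labels, the summands are independent and centered, and each has expected squared $L^2(\mu_0)$-norm at most $L$. Thus Lemma 2 applies with $D\le\sum_{j<k}jL/n^2\le\eta^2/2$.

Put $R=S-S^M$, so that $|R|=(|S|-M)_+$. Then

$$\epsilon_M:=\tfrac12E_\mu\bigl[R^2e^{|R|/4}\bigr]\le Ce^{-M/2}.$$

Choose $M$ so that $\epsilon_M\le c_0^2/4$, and let $\lambda=\eta/c_0\le1/4$. Taylor's formula gives $\log E_\mu e^{\lambda R}\le\lambda E_\mu R+\lambda^2\epsilon_M$. By (10),

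$$E_\nu R-E_\mu R\le\frac{\eta^2}{2\lambda}+\lambda\epsilon_M\le\frac{3c_0\eta}4 .$$

Subtracting this from the assumed bound for $S$ proves the lemma. □

### 3.2 Proofs of the theorems

*Proof of Theorem 1* Both upper bounds are trivial when $k>n/2$, so we assume $k\le n/2$ in Steps 1 and 2.

**Step 1: the upper bound in (3).** Let $A\in\mathcal M$ and $s=\lfloor n/k\rfloor$. At draw $j+1$, list the labels in the order belonging to coordinate $j+1$. Obtain $g_j'$ by replacing the first $s$ entries of $g_j$ by their average, and likewise the last $s$ entries. Let $q_j$ be the isotonic regression of $g_j'$.

The total variation distance between the laws with densities $g_j$ and $g_j'$ is at most the number of labels already drawn from the two end blocks, divided by $n-j$. Its expectation is at most $2sj/\{n(n-j)\}\le4j/(kn)$. We can therefore construct the pairs $(J_{j+1},Z_{j+1})$ successively, with conditional densities $g_j$ and $q_j$, so that $Z$ dominates $J$ in every coordinate except on an event of probability at most $2\delta$. Hence

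$$P^\pi(A)\le P(Z\in A)+2\delta .\tag{13}$$

Let $R_\ell$ be the average of the last $\ell$ entries of $e_j$. The convex minorant defining $q_j$ has no vertex strictly inside an end block. Its slope on any face is at most its average slope from the left vertex of that face to $n$. Therefore

$$q_j(i)-1\le\max\{R_\ell:\ \ell\ge\max(s,n-i+1)\}.$$

By exchangeability, $(R_\ell)$ is a reverse martingale. Doob's inequality and (9) give

$$E\bigl(q_j(i)-1\bigr)_+^2\le\frac{4v_j}{\max(s,n-i+1)}.$$

Using initial averages bounds the negative part in the same way, with denominator $\max(s,i)$. Summing over $i$ and using $n/s\le2k$, we obtain

$$\sum_{j<k}E\|q_j-1\|^2\le\frac{8(1+\log2k)}n\sum_{j<k}v_j\le8\delta^2(1+\log2k).$$

Lemma 2, Pinsker's inequality $\mathrm{kl}(a,b)\ge2(a-b)^2$ and (13) now give

$$P^\pi(A)-P^*(A)\le2\delta+2\delta\sqrt{1+\log2k}\le7\delta\sqrt{\log k}.$$

The complement of $A$ is monotone in the reversed orders, which gives the opposite inequality.

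**Step 2: the upper bound in (4).** Let $A\in\mathcal C_V$ and $\rho=k^{5/4}/n$. We may assume $V\rho\le1$. Define

$$f_j(i_1,\dots,i_j)=P\bigl((i_1,\dots,i_j,J_{j+1}^*,\dots,J_k^*)\in A\bigr),$$

and put $W_j=f_j(J_1,\dots,J_j)$ and $\varphi_j=f_{j+1}(J_1,\dots,J_j,\cdot)$. The function $\varphi_j$ takes values in $[0,1]$ and has mean $W_j$. It is an average of sections of $\mathbb I_A$, so $\mathrm{TV}(\varphi_j)\le V$ in the order of coordinate $j+1$.

Conditioning on the first $j$ draws gives

$$EW_{j+1}-EW_j=E\langle e_j,\varphi_j\rangle,\tag{14}$$

$$EW_{j+1}^2-EW_j^2=E\,\mathrm{sd}(\varphi_j)^2+E\langle e_j,\varphi_j^2\rangle .\tag{15}$$

Let $\Sigma^2=\sum_{j<k}E\,\mathrm{sd}(\varphi_j)^2$. Since $W_0=P^*(A)$ and $EW_k=P^\pi(A)$, summing (14) and applying Lemma 3 and the Cauchy–Schwarz inequality yields

$$|P^\pi(A)-P^*(A)|\le C\rho(\Sigma+V).\tag{16}$$

Now $\mathrm{sd}(\varphi_j^2)\le2\,\mathrm{sd}(\varphi_j)$ and $\mathrm{TV}(\varphi_j^2)\le2V$. Summing (15) and applying the same estimate gives

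$$\Sigma^2\le1+2C\rho(\Sigma+V).$$

As $V\rho\le1$, this bounds $\Sigma$ by an absolute constant. The upper bound follows from (16).

**Step 3: reduction of the lower bounds.** Let the data be i.i.d. uniform on $(0,1)$. Let $\mu$ be the uniform law on $(0,1)^k$ and $\nu$ the unconditional law of $(X_{J_1^*},\dots,X_{J_k^*})$. Define

$$\beta_{\mathcal C}(n,k)=\sup_A|\nu(A)-\mu(A)|.$$

Here $A$ ranges over the increasing Borel sets when $\mathcal C=\mathcal M$. When $\mathcal C=\mathcal C_V$, it ranges over the Borel sets with at most two crossings along each coordinate line.

The vector $(X_{J_1},\dots,X_{J_k})$ has law $\mu$, so conditioning on the data shows that $\beta_{\mathcal C}\le\Delta_{\mathcal C}$. We prove the stronger statement

$$\beta_{\mathcal C}(n,k)\ge c\min\{1,\rho_{\mathcal C}\}.\tag{17}$$

Coordinates can be ignored, so $\beta_{\mathcal C}$ is nondecreasing in $k$. The set $(1/2,1)^2$ gives $\beta_{\mathcal C}(n,2)\ge1/(4n)$.

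Call $k'$ admissible if it is a power of $4$, $k'\ge16$ and $\rho_{\mathcal C}(k')\le c_0/4$. It suffices to prove (17) for admissible values. Indeed, $\rho_{\mathcal C}(4k')\le6\rho_{\mathcal C}(k')$, so the largest admissible $k'\le k$ satisfies $\rho_{\mathcal C}(k')\ge c\min\{1,\rho_{\mathcal C}(k)\}$. If there is no such $k'$, then $k<16$ or $n$ is bounded, and the bound $1/(4n)$ suffices. From now on $k$ is admissible, which implies $\delta\le1/8$.

**Step 4: the lower bound in (3).** Write $k=4^L$. For $1\le\ell\le L$, let $m_\ell=4^{\ell-1}$, and let $N_\ell$ count the coordinates exceeding $1-m_\ell/k$. Define

$$U=\sum_{\ell=1}^L\frac{(N_\ell-m_\ell)_+}{\sqrt{m_\ell}},\qquad S=\frac{U-E_\mu U}{\sqrt L}.$$

The function $S$ is increasing. It depends on each coordinate only through a partition of $(0,1)$ into $L+1$ intervals. Lemma 4 gives $E_\nu S-E_\mu S\ge c_0\delta\sqrt L$.

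Moving one coordinate from the lowest interval to $y$ increases $U$ by an amount between $0$ and

$$b(y)=\sum_\ell m_\ell^{-1/2}\,\mathbb I_{\{y>1-m_\ell/k\}} .$$

If the first nonzero term has index $\ell$, then $b(y)\le2/\sqrt{m_\ell}$. Thus $b\le2$ and $\int b^2\le4L/k$. Under $\mu$, the Doob martingale increments of $U$ are consequently bounded by $2$ and have conditional variances at most $4L/k$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$E_\mu e^{\lambda(U-E_\mu U)}\le e^{4L\lambda^2}\qquad(|\lambda|\le1/2).$$

Taking $\lambda=\pm1/(2\sqrt L)$ gives $E_\mu e^{|S|/2}\le2e$. By Lemma 5,

$$\int_{-M}^M\{\nu(S\ge t)-\mu(S\ge t)\}\,dt\ge c_0\delta\sqrt L/4 .$$

One of the increasing sets $\{S\ge t\}$ therefore proves (17) for $\mathcal M$.

**Step 5: the lower bound in (4).** Write $k=r^2$, so that $r\ge4$. Assign to a coordinate $y_j$ the letter $\lceil ry_j\rceil\in[r]$, and let $N_a$ count the occurrences of letter $a$. Define

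$$U=\frac1r\sum_{a=1}^r(N_a-r)_+,\qquad S=U-E_\mu U .$$

Changing one coordinate changes $S$ by at most $1/r$. The bounded differences inequality [15] gives $E_\mu e^{\lambda S}\le e^{\lambda^2/8}$, and Lemma 4 gives $E_\nu S-E_\mu S\ge c_0\delta\sqrt r$. Apply Lemma 5 with $L=r$ and set $f=(S^M+M)/(2M)$. Then $0\le f\le1$, a change of one coordinate changes $f$ by at most $1/r$, and

$$E_\nu f-E_\mu f\ge c\,\delta\sqrt r=c\,k^{5/4}/n .\tag{18}$$

We now write $f$ as an average of indicators with two crossings. For $z\in[0,1)$, put

$$w=z+\frac1r\sum_{j=1}^k\lceil ry_j\rceil,\qquad A_z=\{y:\ w-\lfloor w\rfloor<f(y)\}.$$

Then $\int_0^1\mathbb I_{A_z}\,dz=f$ and $\mathbb I_{A_z}=\lfloor w\rfloor-\lfloor w-f\rfloor$.

Let one letter run from $1$ to $r$. At each step $w$ increases by $1/r$, so both $w$ and $w-f$ are nondecreasing. Their total increases are at most $(r-1)/r$ and $(r-1)/r+1/r=1$, respectively. Each of the two integer parts thus changes at most once, and $A_z$ has at most two crossings. By (18), some $z$ satisfies $\nu(A_z)-\mu(A_z)\ge ck^{5/4}/n$. This proves (17) for $\mathcal C_V$ and completes the proof. □

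*Proof of Theorem 2* Fix the data and condition on the reference label being $i$. Under permutation, the other labels are drawn without replacement from $[n]\setminus\{i\}$. Under the bootstrap, they all avoid $i$ with probability $(1-1/n)^k\ge1-k/n$, and are then i.i.d. uniform on that set. Order the labels in coordinate $j$ by their scores $u_j(X_i,\cdot)$. The event $\{T\ge t\}$ then belongs to $\mathcal C$, so its two conditional probabilities differ by at most $\varepsilon$. Averaging over $i$ proves (i).

For (ii), let $m=\lfloor n/(k+1)\rfloor$. Following Hoeffding [12], write $H^\pi$ as the average, over all orderings of the data, of the empirical distribution function of $T$ on $m$ disjoint consecutive blocks. Each of these is based on $m$ independent variables with distribution function $H$. By the Dvoretzky–Kiefer–Wolfowitz inequality [14], its Kolmogorov error $K_m$ satisfies $P(K_m>t)\le2e^{-2mt^2}$, and hence $Ee^{mK_m^2}\le3$. Convexity gives

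$$E\exp\{mK(H^\pi,H)^2\}\le3 .$$

Together with (i) and Theorem 1, this proves (5) and the upper bound in (6).

For the lower bound, take $F$ uniform. With $T=\mathbb I_A(y_1,\dots,y_k)$, we have $EK(H^*,H)\ge|\nu(A)-\mu(A)|$. Thus (17) supplies the term $\min\{1,\rho_{\mathcal C}\}$.

Next take $T=\max_{1\le j\le k}y_j$, which belongs to both classes. Let $N\sim\mathrm{Bin}(n,1/k)$ count the observations above $1-1/k$. By convexity,

$$K(H^*,H)\ge\bigl\{(1-N/n)^k-(1-1/k)^k\bigr\}_+\ge\frac k{en}(EN-N)_+ .$$

Here $\operatorname{Var}N\ge n/(2k)\ge1/2$, so $E(N-EN)^4\le5(\operatorname{Var}N)^2$. Hölder's inequality gives

$$E(EN-N)_+=\tfrac12E|N-EN|\ge c\sqrt{n/k}.$$

This supplies the term $\sqrt{k/n}$. □

*Proof of Theorem 3* Repeat the coupling of Step 1 without averaging the end blocks, so that $q_j=\tilde g_j$. Now $Z$ always dominates $J$, and $P^\pi(A)\le P(Z\in A)$.

In a uniform permutation, the cycle containing a given point has length uniform on $[n]$. Lemma 1 and (9) therefore give the following case of the risk identity in [20]:

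$$E\|\tilde g_j-1\|^2=\frac1n\sum_{\ell=1}^n\frac{v_j(n-\ell)}{\ell(n-1)}=\frac{v_j}{n-1}\sum_{\ell=2}^n\frac1\ell .$$

The sum over $j<k$ is at most $D_{n,k}$. If $P^\pi(A)\ge P^*(A)$, then (7) follows from Lemma 2, because $\mathrm{kl}(\cdot,b)$ is increasing on $[b,1]$. Otherwise, apply the same argument to the complement of $A$.

For (8), put $r=1/(3\delta)\ge1$ and $\kappa_j=n^{-1}\sum_i\tilde g_j(i)^{1+r}$. The variable $\Lambda^r/\prod_j\kappa_j$ has mean one. The Cauchy–Schwarz and Hölder inequalities give

$$E\Lambda^{r/2}\le\Bigl(E\prod_{j<k}\kappa_j\Bigr)^{1/2}\le\max_{j<k}\bigl(E\kappa_j^k\bigr)^{1/2}.\tag{19}$$

We have $\kappa_0=1$. For $j\ge1$, write $g_j=\xi/p$, where $p=1-j/n$ and $\xi$ is the indicator of the remaining labels. Let $\psi(x)=x^{1+r}-1-(1+r)(x-1)$. We claim that

$$\delta\,\psi(y/p)\le\tfrac12\mathrm{kl}(y,p)\qquad(0\le y\le1).$$

Both sides and their first derivatives vanish at $y=p$. Their second derivatives are ordered as required because

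$$2\delta r(1+r)y^r(1-y)\le\delta r=\tfrac13\le1-(1+r)\delta\le p^{1+r}.$$

This proves the claim. As $\tilde g_j$ has mean one,

$$\kappa_j^k\le e^{k(\kappa_j-1)}=\exp\Bigl\{\delta\sum_i\psi(\tilde\xi_i/p)\Bigr\}\le\exp\Bigl\{\frac12\sum_i\mathrm{kl}(\tilde\xi_i,p)\Bigr\}.\tag{20}$$

Suppose for the moment that the entries of $\xi$ are i.i.d. Bernoulli$(p)$. For an average $\bar\xi$ of $\ell$ entries, Chernoff's bound gives $P(\ell\,\mathrm{kl}(\bar\xi,p)>t)\le2e^{-t}$. Hence $E\exp\{\ell\,\mathrm{kl}(\bar\xi,p)/2\}\le3$. By Lemma 1, the right side of (20) has expectation at most

$$E\,3^{\#\text{cycles of }\sigma}=\frac{(n+1)(n+2)}2\le(n+1)^2 .$$

The actual $\xi$ has this i.i.d. law conditioned on $\sum_i\xi_i=np$. That value is the binomial mode and has probability at least $1/(n+1)$. Thus $E\kappa_j^k\le(n+1)^3$, and (19) gives $E\Lambda^{r/2}\le(n+1)^{3/2}$.

Finally, Hölder's inequality and Lemma 2 yield

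$$P(Z\in A)^{1+2/r}\le E\bigl[\mathbb I_A(Z)/\Lambda\bigr]\bigl(E\Lambda^{r/2}\bigr)^{2/r}\le P^*(A)(n+1)^{3/r}.$$

Since $1/r=3\delta$, this proves (8). □

## 4 Application to significance tests of local spatial association

### 4.1 Tests at one location

Let $p^*$ and $p^\pi$ be the bootstrap and permutation probabilities that $T$ is at least its observed value, with Monte Carlo error ignored. Theorem 2(i) gives $|p^*-p^\pi|\le\varepsilon$ for every data set, including skewed, discrete and spatially dependent data. Under any alternative, the power of the bootstrap test at level $\alpha$ therefore lies between the powers of the permutation test at levels $\alpha-\varepsilon$ and $\alpha+\varepsilon$.

Suppose that the data are exchangeable and that the function $T$ depends on them only through their unordered values. Then $P(p^\pi\le\alpha)\le\alpha$, so the bootstrap test has size at most $\alpha+\varepsilon$.

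The bounds are informative at ordinary sample sizes. Suppose that the reference value is held fixed and the neighbors are drawn from the other $N=n-1$ values. For a monotone statistic, (7) and Pinsker's inequality give $|p^*-p^\pi|\le\sqrt{D_{N,k}/2}$. The table compares this with the total variation bound. The case $N=505$ corresponds to the Boston housing data analyzed in [16], where tracts have at most eight contiguous neighbors. Wider distance bands give larger $k$.

| $N$ | $k$ | Total variation bound | Bound from (7) |
|---|---|---|---|
| 505 | 8 | 0.054 | 0.018 |
| 505 | 25 | 0.453 | 0.060 |
| 505 | 50 | 0.919 | 0.125 |
| 100,000 | 1,000 | 0.993 | 0.017 |

### 4.2 Tests at all locations

When all locations are tested, the individual level may be as small as $\alpha/n$, which is below these additive errors. Inequality (8) covers this range.

**Corollary 2** *Let $T$ be monotone and $\gamma=k/(n-1)\le1/3$. For every data set,*

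$$p^*\ge n^{-10\gamma}(p^\pi)^{1+6\gamma}.$$

*If the data are exchangeable and the function $T$ depends on them only through their unordered values, then*

$$P(p^*\le t)\le t\,(n^{10}t^{-6})^\gamma\qquad(0<t\le1).$$

*Proof* Let $p_i^\pi$ be the permutation tail probability given the reference label $i$. Condition as in the proof of Theorem 2 and apply (8) to the other $n-1$ labels. This gives

$$p^*\ge(1-1/n)^k\,n^{-9\gamma}\,\frac1n\sum_i(p_i^\pi)^{1+6\gamma}.$$

The first claim follows from Jensen's inequality and $(1-1/n)^k\ge e^{-\gamma}\ge n^{-\gamma}$. Validity of $p^\pi$ then gives $P(p^*\le t)\le(n^{10\gamma}t)^{1/(1+6\gamma)}$, which implies the second claim. □

Suppose these conditions hold at all $n$ locations, and let $k$ now denote the largest neighborhood size. The probability that some bootstrap $p$-value is at most $\alpha/n$ is bounded by $\alpha(n^{16}\alpha^{-6})^\gamma$. This bound tends to $\alpha$ when $k\log n=o(n)$. The Bonferroni procedure is then asymptotically valid under the null hypothesis of exchangeability, whatever the population distribution.

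## 5 Final remarks

With global normalizing constants held fixed, the validity of the bootstrap for a local statistic can be checked by varying one observation at a time. No limit distribution, moment condition or continuity of the population is needed. A bounded number of crossings permits neighborhoods of size $o(n^{4/5})$, and monotonicity permits size $o(n/\sqrt{\log n})$. Neither range can be enlarged for the whole class. By contrast, the proof of Theorem 2 shows that the permutation distribution of any nonrandom statistic is weakly consistent for i.i.d. data whenever $k=o(n)$.

The lower bounds concern the worst statistic in each class, and particular statistics may behave better. We have not determined whether convex or polynomial statistics permit a larger range than $o(n^{4/5})$. The results also do not address the Benjamini–Hochberg procedure, whose validity depends on the joint distribution of the local $p$-values.
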